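# Tikhonov Regularization with Sobolev Kernels: the Poisson Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tikhonov regularization in the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, from $n$ independent examples with bounded labels and a bounded input density, when $\lambda_n n^{2s/d}$ has a finite limit $\theta$. We prove that near a typical input the estimator converges to the unique stationary solution of a representer equation on a Poisson process. The loss can be any nonnegative convex function of the residual or of the margin, with no growth condition, provided the label distribution satisfies a mild non-degeneracy condition. The case $\theta=0$, which includes interpolation, also requires a loss that vanishes at the label, and either $d\ge3$ or $s<d$.

Under this restriction on $d$ and $s$ we obtain analogues of the Cover–Hart theorem. The classification errors of the minimum norm interpolant and of the hard margin support vector machine without offset converge, each to the mean of a universal function of the class probability. If the inputs lie in a cube, with density bounded below, and the regression function is in $H^s$, then the square risk of the interpolant converges to the Bayes risk times a finite constant, larger than one, that depends only on $s$ and $d$.

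## 1. Definitions

Let $Y\subset\mathbb R$ be compact and let $\rho(dx,dy)=\nu(dx)\rho_x(dy)$ be a probability measure on $\mathbb R^d\times Y$. Throughout, $\nu$ has a bounded density $p$. No continuity is required of $p$ or of $x\mapsto\rho_x$.

Fix a real number $s>d/2$. The hypothesis space is $\mathcal H=H^s(\mathbb R^d)$, with norm $\|f\|_{\mathcal H}=\|(1-\Delta)^{s/2}f\|_2$. Its reproducing kernel $K$ is a Matérn kernel. For $s=(d+1)/2$ it is a multiple of the Laplace kernel $e^{-|x-x'|}$.

Given a loss $V$ and independent examples $(x_i,y_i)$ drawn from $\rho$, put

$$I[f]=\int V(y,f(x))\,d\rho,\qquad I_n[f]=\frac1n\sum_{i=1}^nV(y_i,f(x_i)).$$

Let $f_n$ be the solution of

$$\min_{f\in\mathcal H}\{I_n[f]+\lambda_n\|f\|_{\mathcal H}^2\}.\tag{1}$$

If $\lambda_n=0$, then $f_n$ is the function of least norm with $I_n[f]=0$. For the square loss this is the minimum norm interpolant. For the hinge loss it is the hard margin support vector machine without offset.

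De Vito et al. (2003) describe the *continuous setting*, in which $I$ replaces $I_n$; see also Steinwart (2003). For convex losses of at most quadratic growth they show that the minimizer is

$$f_\lambda=-\frac1{2\lambda}\int K(\cdot,x)\,\alpha(x,y)\,d\rho,\qquad \alpha(x,y)\in\partial V(y,f_\lambda(x)).$$

This infinite-sample problem is appropriate when the estimator averages more and more labels near each input. The amount of averaging is governed by

$$\theta_n=\lambda_n n^{2s/d}.$$

When $\theta_n$ has a finite limit there is a second infinite-sample problem, in which the examples stay discrete. Let $\pi$ be a probability measure on $Y$ and let $\Pi=\{(t_i,y_i)\}$ be a Poisson process on $\mathbb R^d\times Y$ with intensity $dt\otimes\pi$. The representer formula becomes

$$(-\Delta)^su=-\sum_i a_i\delta_{t_i},\qquad 2\theta a_i\in\partial V(y_i,u(t_i)).\tag{2}$$

Definition 10 gives the precise meaning of a stationary solution of (2), including the case $\theta=0$. Our main result is the following.

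**Theorem 1** *Let $V$ be a loss function (Definition 4) and let $0\le\theta<\infty$. If $\theta=0$, assume also that*

$$V(y,y)=0\ \text{ for all }y\in Y,\qquad\text{and either } d\ge3\text{ or }s<d.\tag{I}$$

*a) If $\pi$ is admissible (Definition 5), then (2) has a stationary solution. The law of $(\Pi,u)$ is unique, and $u$ is a measurable function of $\Pi$. The variable $U(\theta,\pi)=u(0)$ is not almost surely constant, unless the functions $V(y,\cdot)$, $y\in\operatorname{supp}\pi$, have a common minimizer.*

*b) Let $\theta_n\to\theta$. Let $g$ be bounded and continuous, and let $\psi$ be a bounded measurable function such that $\rho_x$ is admissible wherever $\psi(x)\neq0$. Then, in probability,*

$$\int\psi(x)\,g(f_n(x))\,d\nu\longrightarrow\int\psi(x)\,\mathbb E\,g\big(U(\theta p(x)^{2s/d-1},\rho_x)\big)\,d\nu .$$

At $\theta=0$ the local limit does not depend on the input density. This leads to distribution-free laws for the risk of interpolation.

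**Theorem 2** *Let $V$ be the square loss. Suppose that $\nu$ is supported on $[0,1]^d$, that $p$ is bounded below there by a positive constant, and that the regression function $f^*$ agrees $\nu$-a.e. with an element of $\mathcal H$. Let $\sigma^2(x)$ be the variance of $\rho_x$. Let $\theta_n\to\theta<\infty$, with $d\ge3$ or $s<d$ if $\theta=0$. Then, in mean,*

$$I[f_n]-I[f^*]\longrightarrow\int c\big(\theta p(x)^{2s/d-1}\big)\,\sigma^2(x)\,d\nu,$$

*where the function $c$ is positive, finite, and depends only on $s$ and $d$. In particular, if $d\ge3$ or $s<d$, the minimum norm interpolant satisfies*

$$I[f_n]\longrightarrow(1+c(0))\,I[f^*].$$

**Theorem 3** *Let $Y=\{-1,1\}$ and $\eta(x)=\rho_x\{1\}$. Let $d\ge3$ or $s<d$, let $V$ be the square loss or the hinge loss, and let $\theta_n\to0$. There is a function $e$, depending only on $s$, $d$ and the loss, such that for every $\rho$ with bounded input density*

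$$\rho\{(x,y):yf_n(x)\le0\}\longrightarrow\int e(\eta(x))\,d\nu$$

*in probability. It satisfies $e(0)=e(1)=0$, and $e(\eta)>\min(\eta,1-\eta)$ for $\eta\notin\{0,\frac12,1\}$. For the square loss, $e(\eta)\le4(1+c(0))\,\eta(1-\eta)$.*

These statements are modelled on the nearest neighbour rule, whose error tends to $\int2\eta(1-\eta)\,d\nu$ (Cover and Hart, 1967) and whose square risk tends to twice the Bayes risk (Cover, 1968).

For kernel interpolation in fixed dimension, Rakhlin and Zhai (2019) proved a positive lower bound on the excess square risk with the Laplace kernel. Buchholz (2022), Haas et al. (2023) and Yang (2025) extended it to other kernels and norms. Barzilai and Shamir (2024) give upper bounds under assumptions on the eigenfunctions of the kernel. Beaglehole et al. (2023) obtain exact expressions when the inputs form a regular grid. Using a Gaussian design ansatz, Mallinar et al. (2022) predicted that the risk tends to a finite multiple of the Bayes risk, and called this tempered overfitting. To our knowledge, the existence of a limit for independent inputs had not been proved beyond elementary one-dimensional cases, in regression or in classification. We do not compute $c$ or $e$ in closed form, and we give no rate of convergence.

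Section 2 discusses the assumptions and Section 3 collects the analytic tools. Section 4 outlines the argument and Section 5 contains the proofs.

## 2. Hypothesis

**Definition 4** *A loss function has the form $V(y,z)=\ell(z-y)$ or, when $Y=\{-1,1\}$, the form $V(y,z)=\ell(yz)$, where $\ell:\mathbb R\to[0,\infty)$ is convex.*

These are the assumptions of De Vito et al. (2003) without their growth condition. In particular the exponential loss is allowed.

**Definition 5** *A probability measure $\pi$ on $Y$ is admissible if there are $y',y''\in\operatorname{supp}\pi$, possibly equal, and $\tau\in(0,1)$ such that*

$$\Phi=\tau V(y',\cdot)+(1-\tau)V(y'',\cdot)$$

*has exactly one minimizer, which we denote by $z_0$.*

For the square, absolute, pinball and Huber losses every $\pi$ is admissible. For the hinge, logistic and exponential losses, $\pi$ is admissible when both labels have positive probability. Some such condition is needed for uniqueness: with the hinge loss and all labels equal to $1$, every constant $u\ge1$ solves (2).

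**Remark 6** *Let $Y_\pm$ be the set of labels $y$ for which $V(y,z)\to\infty$ as $z\to\pm\infty$. By Definition 4 these sets are open and closed in $Y$, and the divergence is uniform on them. A convex function with exactly one minimizer diverges in both directions. Hence $\pi(Y_\pm)>0$ for admissible $\pi$.*

The condition on $d$ and $s$ in (I) ensures that interpolating the labels has a finite expected cost per example. It holds for the Laplace kernel in every dimension $d\ge2$. We do not treat $\theta=0$ when $d\le2$ and $s\ge d$.

## 3. Sobolev functions that do not decay

### 3.1 Basic definitions

For $0\le\varepsilon\le1$ put $\Lambda_\varepsilon=(\varepsilon^2-\Delta)^{1/2}$ and $\Lambda=\Lambda_0$. Let $m=\lceil s\rceil+1$, so that $s+1\le m<s+2$, and let $\mathcal P$ be the space of polynomials of degree less than $m$. Put

$$\omega(t)=(1+|t|)^{-d-1/2},\qquad\mathcal W=L^2(\mathbb R^d,\omega\,dt).$$

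We write $B_R$ for the open ball of radius $R$ about the origin. Constants $C$ never depend on $n$ or $\varepsilon$.

Let $M_\varepsilon$ be either $\Lambda_\varepsilon^s$, of order $\gamma=s$, or $\partial^\beta\Lambda_\varepsilon^{-s}$ with $|\beta|=m$, of order $\gamma=m-s$. In both cases $\gamma>1/2$. Away from the origin the convolution kernel of $M_\varepsilon$ is smooth, and its derivatives of order $j$ are bounded by $C_j|t|^{-d-\gamma-j}$. For $\varepsilon=1$ this is the standard estimate for symbols of order $\gamma$ (Stein, 1993, Ch. VI). It follows for $0<\varepsilon<1$ by dilation, and holds for $\varepsilon=0$ by homogeneity.

Hence, for $\varphi\in C_c^\infty$, we have $|M_\varepsilon\varphi|\le C_\varphi\,\omega$, and $M_\varepsilon\varphi\to M_0\varphi$ pointwise as $\varepsilon\to0$. So $M_\varepsilon w$ is defined by duality for $w\in\mathcal W$, and dominated convergence gives

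$$w_n\rightharpoonup w\text{ in }\mathcal W,\quad\varepsilon_n\to0\quad\Longrightarrow\quad M_{\varepsilon_n}w_n\to M_0w\text{ as distributions.}\tag{3}$$

The operator $M_0$ annihilates constants, since its symbol vanishes at the origin.

**Definition 7** *An $\varepsilon$-pair consists of a continuous function $u$ and a function $w\in\mathcal W$ such that $\partial^\beta u=\partial^\beta\Lambda_\varepsilon^{-s}w$ for all $|\beta|=m$. A pair is a $0$-pair.*

If $u\in H^s$, then $(u,\Lambda_\varepsilon^su)$ is an $\varepsilon$-pair.

By equivalence of norms on $\mathcal P$ and scaling, there is $\delta_0>0$ such that on every ball or cube $D$, each $q\in\mathcal P$ varies by at most $\frac12\sup_D|q|$ over distances up to $\delta_0\operatorname{diam}D$. We call $Z\subset D$ *fine in $D$* if every point of $D$ is within this distance of $Z$.

**Proposition 8** *Let $(u,w)$ be an $\varepsilon$-pair, $B=B_R$ and $w^1=w\mathbf 1_{B_{2R}}$.*

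*a) There is $q\in\mathcal P$ with $\|u-\Lambda_1^{-s}w^1-q\|_{H^m(B)}\le C\|w\|_{\mathcal W}$. In particular $\|u-q\|_{H^s(B)}\le C\|w\|_{\mathcal W}$.*

*b) Let $Z_\pm$ be fine in a ball or cube $D\subset B$ and let $M\ge0$. If $u\le M$ on $Z_+$ and $u\ge-M$ on $Z_-$, then $\|u\|_{H^s(B)}\le C(M+\|w\|_{\mathcal W})$.*

*The constants depend only on $s$, $d$, $R$ and the size of $D$.*

**Proof** For $|\beta|=m$ we have

$$\partial^\beta(u-\Lambda_1^{-s}w^1)=\partial^\beta(\Lambda_\varepsilon^{-s}-\Lambda_1^{-s})w^1+\partial^\beta\Lambda_\varepsilon^{-s}(w-w^1).$$

The first multiplier is uniformly bounded, being $O(|\xi|^{m-s})$ near zero and $O(|\xi|^{m-s-2})$ at infinity. By the kernel estimate, the second term is at most $C\|w\|_{\mathcal W}$ on $B$. The Poincaré inequality of order $m$ gives a).

For b), the Sobolev embedding gives $|u-q|\le C\|w\|_{\mathcal W}$ on $B$. Fineness gives $\sup_D|q|\le2\max\{\sup_{Z_+}q,\ \sup_{Z_-}(-q)\}$. Thus $q$ is bounded by $C(M+\|w\|_{\mathcal W})$ in any norm. ∎

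The next proposition is a form of compensated compactness (Murat, 1978).

**Proposition 9** *Let $(v_j,h_j)$ be pairs such that $h_j\rightharpoonup0$ in $\mathcal W$ and $v_j\to0$ locally in measure. For every $\chi\in C_c^\infty$,*

$$\langle\Lambda^sh_j,\chi v_j\rangle-\int\chi h_j^2\longrightarrow0,$$

*where the bracket is the pairing of $H^{-s}_{\rm loc}$ with compactly supported functions in $H^s$.*

**Proof** Let $B=B_R$ contain the support of $\chi$. Put $h_j^1=h_j\mathbf 1_{B_{2R}}$ and $g_j=\Lambda_1^{-s}h_j^1$. Then $g_j\to0$ weakly in $H^s$, hence uniformly on $B$.

By Proposition 8 there are $q_j\in\mathcal P$ such that $v_j-g_j-q_j$ is bounded in $H^m(B)$. The $q_j$ are then bounded in measure on $B$. They are therefore bounded, because $\mathcal P$ is finite dimensional and a nonzero polynomial vanishes only on a null set. So $v_j-g_j$ is bounded in $H^m(B)$ and tends to zero in measure. By Rellich's theorem, $\chi(v_j-g_j)\to0$ in $H^s$.

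Next write

$$\Lambda^sh_j=\Lambda_1^sh_j^1+r_j,\qquad r_j=(\Lambda^s-\Lambda_1^s)h_j^1+\Lambda^s(h_j-h_j^1).$$

The first part of $r_j$ is bounded in $H^{2-s}$. The second is bounded on $B$, together with each of its derivatives. Thus $\Lambda^sh_j$ is bounded in $H^{-s}_{\rm loc}(B)$. Since $r_j\to0$ as distributions, Rellich's theorem also gives $\chi r_j\to0$ in $H^{-s}$. Consequently

$$\langle\Lambda^sh_j,\chi v_j\rangle=\langle h_j^1,\Lambda_1^s\chi\Lambda_1^{-s}h_j^1\rangle+o(1).$$

The pseudodifferential operator $\Lambda_1^s\chi\Lambda_1^{-s}-\chi$ has order $-1$, so it is bounded from $H^{-1}$ to $L^2$. Finally $h_j^1\to0$ in $H^{-1}$, again by Rellich's theorem. ∎

### 3.2 Stationary fields

A collection of random functions and point processes is *stationary* if its joint law is invariant under translations of $\mathbb R^d$. We use four standard facts.

1. If $\zeta$ is an integrable stationary field and $\phi\in L^1$, then $\int\phi(t)\zeta(Rt)\,dt\to\bar\zeta\int\phi$ in mean as $R\to\infty$. Here $\bar\zeta$ is the conditional expectation given the invariant events. This is the mean ergodic theorem.
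2. A homogeneous marked Poisson process $\Pi$ is ergodic. So a translation invariant variable that is jointly stationary with $\Pi$ is independent of $\Pi$.
3. A square integrable stationary field $w$ has a spectral measure $\mu$, with $\mathbb E|\int\phi w|^2=\int|\hat\phi|^2d\mu$ for $\phi\in L^1$. If $\mu$ is concentrated at the origin, then $w$ is almost surely constant in $t$.
4. A stationary random polynomial is constant in $t$, since a nonconstant polynomial diverges along almost every ray.

**Definition 10** *A stationary solution of (2) is a stationary triple $(\Pi,u,w)$ such that $(u,w)$ is a pair, $\mathbb E\|w\|_{\mathcal W}^2<\infty$, and almost surely $\Lambda^sw=-\sum_ia_i\delta_{t_i}$, where*

$$2\theta a_i\in\partial V(y_i,u(t_i)),\qquad a_i\,(z-u(t_i))\le0\ \text{ whenever }V(y_i,z)=0.\tag{4}$$

For $\theta>0$ the second condition follows from the first. For $\theta=0$, under (I), the two conditions say that $u(t_i)$ lies in the interval $\{V(y_i,\cdot)=0\}$ and that $a_i$ lies in the normal cone of this interval at $u(t_i)$. In both cases (4) is a monotone relation between $u(t_i)$ and $a_i$. By Definition 4 it is preserved under limits of $(\theta,y_i,u(t_i),a_i)$.

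**Remark 11** *By facts 3 and 4, the following almost sure statements about a stationary solution are equivalent: $u$ is constant in $t$; $w$ is constant in $t$; all $a_i$ vanish.*

## 4. Informal discussion

We look at $f_n$ from a random input, magnified by the factor $n^{1/d}$. This viewpoint comes from the objective method (Aldous and Steele, 2004) and from the study of Coulomb-type energies (Sandier and Serfaty, 2012). The examples become a Poisson process, and the randomness of the centre makes every limit stationary. The representer formula passes to the limit by (3). This is Lemma 13.

The main difficulty is uniqueness. The limiting functional is an infinite sum, the operator is in general nonlocal, and for $s>1$ there is no maximum principle. We subtract the representer equations of two solutions and test against a cut-off of their difference. By monotonicity, all examples contribute terms of the same sign. By Proposition 9, at large scales the sum measures the energy per unit volume of the difference, and the sign forces this energy to vanish. The argument resembles the uniqueness proof for correctors in stochastic homogenization (Papanicolaou and Varadhan, 1981). We never take the expectation of the individual terms, so the growth of the loss plays no role.

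This determines the solution up to an additive constant (Lemma 14). For piecewise linear losses the constant needs a separate argument, based on rare dense clusters of examples (Lemma 15). Theorems 2 and 3 then need, respectively, uniform integrability and the absence of an atom of $U$ at zero.

## 5. Proof

From now on $\varepsilon=n^{-1/d}$ and $n$ is large.

### 5.1 The local limit

**Lemma 12** *Let $d\ge3$ or $s<d$, and put $t_i=x_i/\varepsilon$. There are $\delta>0$ and functions $A_1,\dots,A_n\ge1$ of the inputs, with $\sup_{n,i}\mathbb EA_i^{1+\delta}<\infty$, such that for every $y\in\mathbb R^n$ some function $G$ satisfies*

$$G(t_i)=y_i\ \text{ for all }i,\qquad\|G\|_{H^s}^2\le\sum_iA_iy_i^2 .$$

**Proof** Suppose that $\varphi_i$ is supported in the unit ball about $t_i$ and that $\varphi_i(t_j)=\delta_{ij}$. Put $G=\sum y_i\varphi_i$, and write $G=\sum_kG_k$ by grouping the terms according to the unit lattice cube that contains $t_i$. The kernel of $\Lambda_1^{2s}$ is $O(|t|^{-d-2s})$ away from the origin, so

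$$\|G\|^2_{H^s}\le C\sum_k\|G_k\|_{H^s}^2\le C\sum_iN_i\|\varphi_i\|_{H^s}^2\,y_i^2,$$

where $N_i$ counts the points in the cube of $t_i$. Take $A_i=1+CN_i\|\varphi_i\|^2_{H^s}$.

Each $t_j$ has density at most $\|p\|_\infty/n$, so $N_i$ has bounded moments of every order. By Hölder's inequality it suffices to bound $\mathbb E\|\varphi_i\|_{H^s}^\gamma$ for some $\gamma>2$. Fix $\chi\in C_c^\infty(B_1)$ with $\chi(0)=1$.

If $s<d$, let $r_i=\min(1,\min_{j\ne i}|t_i-t_j|)$ and $\varphi_i(t)=\chi((t-t_i)/r_i)$. Then $\|\varphi_i\|^2_{H^s}\le Cr_i^{d-2s}$ and $\mathbb P(r_i<r)\le Cr^d$. This suffices because $2s-d<d$.

If $d\ge3$, take

$$\varphi_i(t)=\chi(t-t_i)\prod_{j\ne i,\ |t_j-t_i|<1}\frac{\langle t-t_j,\,t_i-t_j\rangle}{|t_i-t_j|^2}.$$

On the support, the factor indexed by $j$ has $C^m$ norm at most $C/|t_i-t_j|$. Since $C^m$ is an algebra and the points are independent,

$$\mathbb E\|\varphi_i\|_{H^s}^\gamma\le C\Big(1+\frac Cn\int_{B_1}|t|^{-\gamma}dt\Big)^{n-1}.$$

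This is bounded for $2<\gamma<3$. ∎

Let $X$ be independent of the sample, with law at most a constant multiple of $\nu$. Define

$$t_i=\frac{x_i-X}{\varepsilon},\qquad\Pi_n=\{(t_i,y_i)\},\qquad u_n(t)=f_n(X+\varepsilon t),\qquad w_n=\Lambda_\varepsilon^su_n .$$

In these variables, $n$ times the functional in (1) is $\sum_iV(y_i,u(t_i))+\theta_n\|\Lambda_\varepsilon^su\|_2^2$. The optimality condition reads

$$\Lambda_\varepsilon^sw_n=-\sum_ia_i^n\delta_{t_i},\tag{5}$$

where the $a_i^n$ satisfy (4) with $\theta_n$ and $u_n$. This also holds when $\lambda_n=0$.

Suppose that $\theta_n\to\theta\in[0,\infty]$, with (I) if $\theta=0$. If $\theta>0$, comparison with the zero function gives $I_n[f_n]\le C$ and $\|w_n\|_2^2\le Cn/\theta_n$. If $\theta=0$, comparison with the function of Lemma 12 gives $\mathbb EI_n[f_n]\le C\theta_n$ and $\mathbb E\|w_n\|_2^2\le Cn$. Integrating over $X$, whose density is bounded, we get

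$$\mathbb E\|w_n\|_{\mathcal W}^2\le\frac Cn\,\mathbb E\|w_n\|_2^2\le C,\qquad\mathbb E\sum_{t_i\in B_R}V(y_i,u_n(t_i))\le CR^d\,\mathbb EI_n[f_n].\tag{6}$$

Below, point processes converge vaguely, $u_n$ converges locally uniformly, and $w_n$ converges weakly in $\mathcal W$. Bounded sets of $\mathcal W$ are weakly precompact and metrizable. So, adding $\|w_n\|_{\mathcal W}$ as a coordinate, we can use the theorems of Prokhorov and Skorokhod.

**Lemma 13** *Let $\theta_n\to\theta\in[0,\infty]$, with (I) if $\theta=0$, and suppose that $\rho_X(Y_\pm)>0$ almost surely. Let $T_n$ be uniformly bounded functions of the sample. Every subsequence of $(X,T_n,\Pi_n,u_n,w_n)$ has a further subsequence that converges in law, say to $(X,T,\Pi,u,w)$. Given $X=x$, for almost every $x$:*

1. *$\Pi$ is Poisson with intensity $p(x)\,dt\otimes\rho_x$ and is independent of $T$;*
2. *$(\Pi,u,w)$ is stationary, $(u,w)$ is a pair, and $\mathbb E\|w\|^2_{\mathcal W}<\infty$;*
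3. *if $\theta<\infty$, the triple is a stationary solution for this intensity, and if $\theta=\infty$, then $w=0$.*

**Proof** Apply Lebesgue's differentiation theorem to $p(x)\int\phi\,d\rho_x$, for $\phi$ in a countable dense subset of $C(Y)$. For almost every $x$, the intensity of $\Pi_n$ given $X=x$ then converges vaguely to $p(x)\,dt\otimes\rho_x$. Hence $\Pi_n$ has the stated Poisson limit. The $w_n$ are tight by (6).

Take $R$ large and then $n$ large. With probability close to one, the points of $B_R$ with labels in $Y_+$ form a fine set, and so do those with labels in $Y_-$. By (6) and Remark 6, $u_n$ is bounded above in probability on the first set and below on the second. Proposition 8 b) bounds $u_n$ in probability in $H^s(B_R)$, which embeds compactly in $C(\overline{B_R})$. So the $u_n$ are tight.

Translating $(\Pi_n,u_n,w_n)$ by a fixed vector $t$ amounts to replacing $X$ by $X+\varepsilon t$, and leaves $T_n$ unchanged. The laws of $X$ and $X+\varepsilon t$ are at total variation distance $o(1)$. Thus the limit law is invariant under translations that fix $X$ and $T$. Conditioning on $X$ preserves the invariance under rational translations, hence under all translations by continuity. Fact 2 gives the independence of $T$ and $\Pi$. The rest of item 2 follows from (3), (6) and Fatou's lemma.

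Realize the convergence almost surely. By (3), the distributions in (5) converge to $\Lambda^sw$. The points of $\Pi$ have distinct locations. Testing against a bump that equals one near a single point therefore shows that the corresponding coefficients converge, and that $\Lambda^sw=-\sum a_i\delta_{t_i}$. If $\theta<\infty$, relation (4) passes to the limit. If $\theta=\infty$, then $\mathbb E\|w_n\|_{\mathcal W}^2\le C/\theta_n\to0$. ∎

The assumption on $Y_\pm$ was used only for the tightness of $u_n$.

In the next two lemmas $\theta<\infty$, with (I) if $\theta=0$. We realize two stationary solutions over the same process $\Pi$, conditionally independently given $\Pi$, following the device of Yamada and Watanabe (1971). The resulting joint law is stationary.

**Lemma 14** *For two stationary solutions coupled in this way, almost surely $a_i=a_i'$ for all $i$, and $u-u'$ is constant in $t$.*

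**Proof** Put $v=u-u'$ and $h=w-w'-\overline{(w-w')}$. Since the operators $M_0$ annihilate constants, $(v,h)$ is a pair and $\Lambda^sh=-\sum(a_i-a_i')\delta_{t_i}$. The functions $v_R(t)=R^{-s}v(Rt)$ and $h_R(t)=h(Rt)$ also form a pair.

Take $\chi\in C_c^\infty$ with $\chi\ge0$ and $\int\chi=1$. Monotonicity of (4) gives

$$\langle\Lambda^sh_R,\chi v_R\rangle=-R^{-d}\sum_i\chi(t_i/R)\,(a_i-a_i')\,v(t_i)\le0 .$$

Apply fact 1 to $h^2$ with the weights $\omega$ and $\chi$, and to $h$ with a countable dense family of test functions. Also, by stationarity, $\mathbb E\min(1,|v_R(t)|)\to0$ uniformly in $t$. So along some sequence $R\to\infty$, almost surely,

$$h_R\rightharpoonup0\text{ in }\mathcal W,\qquad\int\chi h_R^2\to\overline{h^2},\qquad v_R\to0\text{ locally in measure.}$$

Proposition 9 now gives $\overline{h^2}\le0$, so $h=0$. Hence $a_i=a_i'$, and $v$ is a polynomial. By fact 4 it is constant. ∎

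**Lemma 15** *If $\pi$ is admissible, then moreover $u=u'$ almost surely.*

**Proof** By Lemma 14, the coefficients $a_i$ and the function $u-u(0)$ are measurable functions of $\Pi$, the same for all stationary solutions.

*The case $\theta=0$.* If some $a_i\ne0$, then its sign determines by (4) which endpoint of $\{V(y_i,\cdot)=0\}$ equals $u(t_i)$. So $u=u'$. If instead all $a_i$ vanish with positive probability, they do so almost surely, by ergodicity. By Remark 11, $u$ and $u'$ are then constants. Both minimize $V(y,\cdot)$ for every $y\in\operatorname{supp}\pi$, so both equal $z_0$.

*The case $\theta>0$.* Consider the closed interval

$$J=\{z:\ 2\theta a_i\in\partial V(y_i,\,u(t_i)-u(0)+z)\text{ for all }i\}.$$

It contains $u(0)$ and $u'(0)$. Its length is a translation invariant function of $\Pi$, hence almost surely constant. Suppose that this length is at least $4\kappa>0$. We derive a contradiction using one particular solution.

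*Step 1: a bound given the points in a ball.* Take $\nu$ uniform on $[0,1]^d$, $\rho_x=\pi$, $\theta_n=\theta$ and $X\sim\nu$. Replace the sample by a Poisson process of intensity $n\rho$, keeping the factor $1/n$ in $I_n$. Lemma 13 holds with the same proof and produces a stationary solution $(\Pi,u,w)$.

Put $F(u)=\sum_{t_i\in B_1}V(y_i,u(t_i))$. Let $(u_n^0,w_n^0)$ be computed after deleting the points in $B_1$. The function $u_n^0$ minimizes the strongly convex functional without these points, and $u_n$ minimizes the full functional. Therefore

$$\theta\|w_n-w_n^0\|_2^2+F(u_n)\le F(u_n^0).$$

Condition on the event $X+\varepsilon B_1\subset[0,1]^d$, whose probability tends to one. Then $(u_n^0,w_n^0)$ is independent of the points in $B_1$. Its law is that of $(u_n,w_n)$ given that $B_1$ is empty. This event has a fixed positive probability, so $\sup_{B_1}|u_n^0|$ and $\|w_n^0\|_{\mathcal W}$ are bounded in probability.

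It follows that there is a constant $M$ with the following property. If $\mathcal A$ is a closed event that depends on the points in $B_1$ and forces their number to be $k\ge1$, then

$$\mathbb P\big(\mathcal A,\ \|w\|_{\mathcal W}^2+F(u)\le Mk\big)\ge\tfrac12\mathbb P(\mathcal A).\tag{7}$$

Indeed this holds for $(\Pi_n,u_n,w_n)$ when $n$ is large, and it passes to the limit because $\|w\|^2_{\mathcal W}+F(u)$ is lower semicontinuous.

*Step 2: a dense cluster.* Choose disjoint closed balls $D_1,\dots,D_L\subset B_1\setminus\{0\}$ such that every subset of $B_1$ meeting all of them is fine. Choose $\chi\in C_c^\infty(B_1)$ equal to one near the origin and to zero on these balls. For an integer $N$ and a small $r>0$, let $\mathcal A$ be the event that $B_1$ contains exactly the following $k=N+2L$ points:

- two points in each $D_j$, with labels within $r$ of $y'$ and of $y''$ respectively;
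- a cluster of $N$ points in $\{|t|\le r\}$, of which $\lfloor\tau N\rfloor$ have labels within $r$ of $y'$ and the others have labels within $r$ of $y''$.

This event is closed and has positive probability. On the event in (7),

$$\Big|\sum_{\rm cluster}a_i\Big|=|\langle\Lambda^sw,\chi\rangle|\le C\sqrt{M(N+2L)}.\tag{8}$$

On the same event, Proposition 8 b) bounds $\|u\|_{H^s(B_1)}$ by a constant that depends on $N$ but not on $r$. So, once $N$ is fixed and $r$ is small enough, $|u(t_i)-u(0)|\le\kappa$ on the cluster.

The interval $J$ contains a point $z$ with $|z-z_0|\ge2\kappa$. If $z\ge z_0+2\kappa$, convexity gives

$$2\theta a_i\ge\frac{V(y_i,z_0+\kappa)-V(y_i,z_0)}{\kappa}$$

for every point of the cluster. As $N\to\infty$ and $r\to0$, the average of the right side tends to $(\Phi(z_0+\kappa)-\Phi(z_0))/\kappa>0$. The case $z\le z_0-2\kappa$ is symmetric. So the left side of (8) is at least a fixed positive multiple of $N$. Taking first $N$ large and then $r$ small, we contradict (8). Hence $J$ is a single point. ∎

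**Proof of Theorem 1** a) Lemma 13, with $\nu$ uniform on the unit cube and $\rho_x=\pi$, gives existence. Lemma 15 gives uniqueness in law. Applied to two copies of one solution, it shows that $u$ is a function of $\Pi$. If $U$ is almost surely constant, then $u$ equals this constant everywhere, by stationarity and continuity. By Remark 11 all $a_i$ vanish, and by (4) the constant minimizes $V(y,\cdot)$ for every $y\in\operatorname{supp}\pi$.

b) By linearity we may assume that $\psi\nu$ is a probability measure. Let it be the law of $X$, and put $T_n=\int\psi\,g(f_n)\,d\nu$. Take any limit given by Lemma 13.

Given $X=x$, the change of variable $t\mapsto p(x)^{1/d}t$ makes the intensity one and multiplies the coefficients by $p(x)^{1-2s/d}$. So $u(0)$ is a function of $\Pi$ with the law of $U(\theta p(x)^{2s/d-1},\rho_x)$. Let $\Gamma(x)$ be the mean of $g$ under this law. Then $\mathbb ET=\mathbb E\Gamma(X)$. Moreover $T$ is independent of $X$, because $T_n$ is, and $T$ is independent of $\Pi$ given $X$. Hence

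$$\mathbb ET^2=\lim\mathbb E[T_n\,g(u_n(0))]=\mathbb E[T\,g(u(0))]=\mathbb ET\cdot\mathbb E\Gamma(X)=(\mathbb ET)^2.$$

So every subsequential limit of $T_n$ is the constant $\mathbb E\Gamma(X)$. ∎

The same compactness argument shows that the randomness of the limit disappears when $\theta_n\to\infty$. Following De Vito et al. (2003), put $W(z,x)=\int V(y,z)\,d\rho_x(y)$.

**Proposition 16** *Let $\lambda_n\to0$ and $\theta_n\to\infty$. If $W(\cdot,x)$ has exactly one minimizer $f^*(x)$ for $\nu$-almost every $x$, then $f_n(X)-f^*(X)\to0$ in probability for $X\sim\nu$.*

**Proof** As in Remark 6, $\rho_X(Y_\pm)>0$. Apply Lemma 13, keeping $p(X)$ and $f^*(X)$ as further coordinates. Since $w=0$, the function $u$ is a constant $U$, which is independent of $\Pi$ given $X$ by fact 2. Fatou's lemma and integration over $X$ give

$$\mathbb E\,W(U,X)=\mathbb E\Big[\frac1{p(X)}\sum_{t_i\in(0,1)^d}V(y_i,U)\Big]\le\liminf\mathbb EI_n[f_n]\le\inf_{\mathcal H}I .$$

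The infimum equals $I[f^*]$. To see this, truncate $f^*$, which keeps $W$ below $W(0,x)$ by convexity. Then approximate the truncation boundedly and almost everywhere by functions in $C_c^\infty$. It follows that $U=f^*(X)$. ∎

### 5.2 The square risk

In the setting of Theorem 2 the estimator is linear in the labels. We use the uncentred variables $t_i=x_i/\varepsilon\in Q=[0,1/\varepsilon]^d$ and write $f_n(\varepsilon t)=\sum_iy_iL_i(t)$.

**Lemma 17** *Under the assumptions of Theorem 2, with $X\sim\nu$, the variables $S_n=\sum_iL_i(X/\varepsilon)^2$ are uniformly integrable.*

**Proof** For $u\in H^s$ define the measure

$$\mathcal D_u=\sum_iu(t_i)^2\delta_{t_i}+(\Lambda_\varepsilon^su)^2\,dt .$$

For $y\in\mathbb R^n$ and $u=\sum y_iL_i$ we have

$$\mathcal D_u(\mathbb R^d)\le C\sum_iA_iy_i^2 .\tag{9}$$

Indeed, comparison with zero gives $\sum u(t_i)^2\le4\sum y_i^2$. If $\theta>0$ it also gives (9), with $A_i=1$ and any $\delta$. If $\theta=0$ we compare with the function of Lemma 12.

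Next we derive a sampling inequality, in the spirit of Narcowich et al. (2005), with a random local scale. For $t\in Q$, consider the dyadic subcubes of $Q$ that contain $t$, have side at least one, and in which the sample is fine. Let $r(t)$ be their least side, and put $r(t)=1/\varepsilon$ if there is none. Since $p$ is bounded below, the sample fails to be fine in a cube of side $r$ with probability at most $Ce^{-r^d/C}$. So $r(t)$ has moments of every order, bounded uniformly in $t$ and $n$.

Write $r=r(t)$ and $w=\Lambda_\varepsilon^su$. Apply Proposition 8 b) to the $\varepsilon r$-pair $\big(u(t+r\,\cdot),\ r^sw(t+r\,\cdot)\big)$. Since $\omega(t'/r)\le r^{d+1/2}\omega(t')$, we obtain

$$u(t)^2\le b(t)\int\omega(t-t')\,d\mathcal D_u(t'),\qquad b(t)=C\,r(t)^{2s+1/2}.\tag{10}$$

If there is no fine cube, then $\varepsilon r=1$, and (10) holds because the kernel of $\Lambda_1^{-s}$ is square integrable and decays exponentially.

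Combine (9) and (10), first with $y_i=L_i(t)/A_i$, and then with $y$ a coordinate vector. This gives

$$\sum_i\frac{L_i(t)^2}{A_i}\le Cb(t),\qquad\int_Q\frac{L_i(t)^2}{b(t)}\,dt\le CA_i .\tag{11}$$

Fix $M>1$ and split $S_n$ at $t=X/\varepsilon$. By the first inequality, the indices with $A_i^\delta\le Mb(t)$ contribute at most $CM^{1/\delta}b(t)^{1+1/\delta}$, which is bounded in mean square. For the other indices $1\le A_i^\delta/(Mb(t))$. Since $t$ has density at most $C/n$, the second inequality bounds their expected contribution by

$$\frac C{nM}\sum_i\mathbb EA_i^{1+\delta}\le\frac CM .$$

As $M$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2** Take $f^*\in\mathcal H$ and write $y_i=f^*(x_i)+\xi_i$. The estimator computed from the labels $f^*(x_i)$ has norm at most $\|f^*\|_{\mathcal H}$, so it is uniformly bounded. Given the inputs, the $\xi_i$ are independent, centred and bounded. So $\sum\xi_iL_i(X/\varepsilon)$ has conditional second and fourth moments at most $CS_n$ and $CS_n^2$. By Lemma 17, $f_n(X)^2$ is uniformly integrable.

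Apply Theorem 1 b) with $\psi=1$ and $\psi=f^*$ to truncations of $z^2$ and $z$, and then remove the truncations. We get, in mean,

$$I[f_n]-I[f^*]=\int(f_n-f^*)^2d\nu\longrightarrow\int\mathbb E\big(U(\theta p(x)^{2s/d-1},\rho_x)-f^*(x)\big)^2d\nu .$$

Translating the labels translates a stationary solution by the same amount. So it remains to find $\mathbb EU(\theta,\pi)^2$ for centred $\pi$. Take $\nu$ uniform on the cube, $\rho_x=\pi$ and $\theta_n=\theta$. Then $\mathbb Ef_n(X)^2=\operatorname{Var}(\pi)\,\mathbb ES_n$, and $S_n$ does not depend on $\pi$. Hence $c(\theta)=\lim\mathbb ES_n$ exists, is finite, and

$$\mathbb EU(\theta,\pi)^2=c(\theta)\operatorname{Var}(\pi).$$

It is positive by Theorem 1 a). ∎

### 5.3 The classification error

**Lemma 18** *For a stationary solution, $u$ is almost surely real analytic away from the points $t_i$.*

**Proof** If $\varphi$ is smooth and supported in the unit ball about $t_0$, the kernel estimate of Section 3.1 gives

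$$|\langle\Lambda^sw,\varphi\rangle|\le C(1+|t_0|)^d\,\|w\|_{\mathcal W}\,\|\varphi\|_{H^s}.\tag{12}$$

The expected number of points $t_i$ having another point within distance $|t_i|^{-2}$ is finite. Testing against bumps that isolate the points therefore shows that the $a_i$ grow at most polynomially in $|t_i|$. The number of points in $B_R$ also grows polynomially.

By (12) and a partition of unity, the identity $\int w\,\Lambda^s\phi=-\sum a_i\phi(t_i)$ extends to smooth $\phi$ that decay, with their derivatives, like a sufficiently high power. For a large integer $k$ this includes $\phi=\Lambda^{2k-2s}\varphi$ with $\varphi\in C_c^\infty$. Since $(u,w)$ is a pair,

$$\langle(-\Delta)^ku,\varphi\rangle=\int w\,\Lambda^{2k-s}\varphi=-\sum_ia_i(\Lambda^{2k-2s}\varphi)(t_i).$$

Thus, away from the points, $(-\Delta)^ku$ is a constant multiple, possibly zero, of $\sum_ia_i|t-t_i|^{2s-2k-d}$. This series converges uniformly in a complex neighbourhood of each such $t$, so it is real analytic. Analytic elliptic regularity for $\Delta^k$ completes the proof. ∎

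**Proof of Theorem 3** Let $\pi$ give mass $\eta$ to the label $1$, and suppose that it is admissible. For the square loss this is always so. For the hinge loss it means $0<\eta<1$. Put $U=U(0,\pi)$ and

$$e(\eta)=\eta\,\mathbb P(U<0)+(1-\eta)\,\mathbb P(U>0).$$

For both losses $y_iu(t_i)\ge1$. Each connected component of the complement of the points has some $t_i$ in its closure, so $u$ vanishes identically on none of them. By Lemma 18 the zero set of $u$ is a null set, and stationarity gives $\mathbb P(U=0)=0$. We may therefore use indicators of half-lines with endpoint $0$ in Theorem 1 b), approximating them from above and below by continuous functions. This proves the stated convergence on the set where $\rho_x$ is admissible.

If $0<\eta<1$, the continuous function $u$ takes both signs. By stationarity, both signs of $U$ have positive probability. Hence $e(\eta)>\min(\eta,1-\eta)$ unless $\eta=\frac12$. For the square loss, with $y\sim\pi$ independent of $U$,

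$$e(\eta)\le\mathbb E(y-U)^2=4(1+c(0))\,\eta(1-\eta).$$

For the hinge loss put $e(0)=e(1)=0$. It remains to show that the error on $\{\eta=1\}$ tends to zero, the set $\{\eta=0\}$ being symmetric. We may assume that this set has positive measure. Let $X$ have the law $\nu$ conditioned on it.

The proof of Lemma 13 applies to $(X,\Pi_n,w_n)$ and to the coefficients. In any limit all labels equal $1$, so $a_i\le0$ by (4). The positive measure $\Lambda^sw$ has mean zero, because $w$ is stationary and $\Lambda^s$ annihilates constants. So $\Lambda^sw=0$, and $w$ is constant by fact 3. By (3), the derivatives of $u_n$ of order $m$ tend to zero as distributions. By Proposition 8 a) and compactness, the uniform distance on $B_R$ from $u_n$ to $\mathcal P$ then tends to zero in probability.

Since $\mathbb EI_n[f_n]\to0$, (6) shows that with probability tending to one $u_n(t_i)\ge3/4$ at all sample points in $B_R$. So, with probability tending to one, $\{u_n\le0\}\cap B_R$ is contained in a set $\{q\le\frac12\}\cap B_R$, with $q\in\mathcal P$, that holds no sample point.

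These sets form a class of finite Vapnik–Chervonenkis dimension. At Lebesgue points of $p$, the sample locations in $B_R$ converge in total variation to a homogeneous Poisson process. By the uniform law of large numbers (Vapnik and Chervonenkis, 1971),

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\frac{|\{u_n\le0\}\cap B_R|}{|B_R|}=0 .$$

For fixed $R$ this expectation differs from $\mathbb P(f_n(X)\le0)$ by $o(1)$, by the translation argument in Lemma 13. Hence $\mathbb P(f_n(X)\le0)\to0$. ∎
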